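# Distribution-Free Functional Principal Component Analysis of Spatio-Temporal Point Processes: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional principal component analysis of a spatio-temporal point process seeks a few temporal patterns whose spatially varying scores drive the log intensity. The usual method reads these patterns from the pair correlation function, which is justified for Gaussian scores. We study the problem when the score distribution is unspecified. The log intensity has a spatial intercept and $p$ unknown Lipschitz temporal components. The scores may be dependent or nonrandom, and need only satisfy a tail condition, a nondegeneracy condition and a variogram bound with exponent $\alpha\in(0,1]$. We show that the span of the components is identified by the product density of order $2p+1$, and in general not by those of lower order. From one realization on a planar square $D$, the minimax rate for estimating the span is exactly $|D|^{-\alpha/(2\alpha+2p)}$. Given an upper bound on $p$, it can be selected consistently. For components with Lipschitz derivatives, the same exponent is attained, up to an arbitrarily small loss, for an intercept-weighted covariance function. It is also so attained for the ordinary covariance function when the intercept is affine in the scores.

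**Keywords:** Cox process; Functional data; Incidental parameters; Latent process; Minimax rate; Product density; Spatio-temporal data

## 1 Introduction

Disease registries record where and when each case occurs, and a basic goal is to describe how the time course of risk differs between places. Log-Gaussian Cox processes (Møller et al., 1998; Brix and Diggle, 2001) are the standard models for such data. Li and Guan (2014) expanded the latent log intensity in unknown temporal eigenfunctions with spatially correlated scores, and estimated the eigenfunctions from nearby pairs of events in a single realization.

When curves are measured directly, principal component analysis needs no model for the score distribution, even under spatial dependence (Zhang and Li, 2022). For a latent log intensity the situation is different. Li and Guan use the fact that the logarithm of the pair correlation function is the latent covariance, and this is a Gaussian identity. Gaussian models are also used for replicated processes (Gervini, 2017; Xu et al., 2020). Wu et al. (2013) and Picard et al. (2024) avoid them by decomposing densities or counting measures, whose components are not those of the log intensity. Qiu et al. (2024) decompose log densities, using groups large enough for each density to be estimated.

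Without a score distribution there are three obstacles. First, each neighborhood contains a bounded expected number of events, so the scores are incidental parameters (Neyman and Scott, 1948). Second, the statistic that is sufficient for them depends on the unknown eigenfunctions. Third, the scores change over space, so no two events need share the same scores. It is not clear in advance that any polynomial rate is possible. In latent variable models with finitely many binary responses and an unrestricted latent law, the loadings are typically not even identified (Cui and Xu, 2026).

We show that exact event times overcome these obstacles, and we determine the cost. With $p$ temporal components, clusters of $2p+1$ events are necessary and sufficient for identifying their span. Only $p+1$ of these events have to be very close together. Under the conditions of Appendix A, this leads to the minimax rate $|D|^{-\alpha/(2\alpha+2p)}$, with no logarithmic factor. The upper bound holds conditionally on the score field and uses no stationarity, mixing or independence. To our knowledge these are the first such identification and rate results for the components of a latent log intensity.

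Several ideas have precedents. Nuisance effects are eliminated through sufficient statistics by Andersen (1970) and Ma and Genton (2010), and through annihilating operators by Bonhomme (2012), in each case for a finite-dimensional parameter. Coeurjolly and Møller (2014) use integration by parts for parametric intensities. The number $2p+1$ appears in factor analysis (Anderson and Rubin, 1956), and as the group size that identifies a mixture with $p+1$ atoms (Teicher, 1963; Vandermeulen and Scott, 2019). Our counterexample of order $2p$ adapts the finite mixture one, whereas our positive result allows continuous mixing distributions. The use of several spatial scales resembles multilevel Monte Carlo (Giles, 2008). The lower bound uses moment matching on small cells, as in Lepski et al. (1999) and Robins et al. (2009).

Section 2 describes the model, Section 3 constructs the estimators, and Section 4 states their properties and the lower bounds. The assumptions are listed in Appendix A and all proofs are in Appendix B.

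## 2 Model Assumptions

Let $D=D_n=[0,n)^2$, with $n$ an integer, and let $T=[0,1]$. Given a score field $\zeta=(\xi_0,\xi^{\mathrm T})^{\mathrm T}:D\to\mathbb R^{p+1}$, the observed process $N$ is Poisson on $D\times T$ with

$$\log\lambda(s,t)=\mu(t)+\xi_0(s)+\xi(s)^{\mathrm T}\psi(t),\qquad \psi=(\psi_1,\dots,\psi_p)^{\mathrm T},\quad p\ge1. \tag{1}$$

The functions $\mu$ and $\psi_j$ integrate to zero, and the $\psi_j$ are orthonormal. The intercept $\xi_0$ absorbs population density and all purely spatial covariates, which therefore need not be observed. Covariates that vary in both space and time are not considered.

Our main target is the principal subspace $\mathcal S=\mathcal S_\psi=\mathrm{span}(\psi_1,\dots,\psi_p)\subset L^2(T)$. It is the span of the eigenfunctions of the time-centered log intensity. The distance $d(\mathcal S,\tilde{\mathcal S})$ is the Hilbert–Schmidt norm of the difference of the two orthogonal projections.

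Write $\langle f\rangle=|D|^{-1}\int_Df(s)\,ds$. For dyadic $h=2^{-i}\le 1$, let $P_h$ average over the lattice squares of side $h$. Fix $\alpha\in(0,1]$ and put

$$\delta_n=|D|^{-1/(2\alpha+2p)},\qquad \epsilon_n=\delta_n^\alpha=|D|^{-\alpha/(2\alpha+2p)}.$$

Let $\mathcal M_n$ be the class of nonrandom triples $(\mu,\psi,\zeta)$ satisfying Assumptions 1 and 2 of Appendix A with a constant $L$. These require Lipschitz $\mu$ and $\psi$, light tails, a nonsingular spatial covariance matrix of $\xi$, and mean squared oscillation of $\zeta$ of order at most $h^\alpha$ at scale $h$. Random scores are covered by conditioning.

**Proposition 1.** *If the random field $\zeta$ satisfies Assumption 3, then for $L$ large enough it satisfies Assumption 2 with probability $1-O(n^{-1}\log n)$.*

Assumption 3 includes stationary, mixing Gaussian fields with covariances that are Lipschitz at the origin. This is the setting of Li and Guan (2014), and corresponds to $\alpha=1$.

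## 3 Estimation procedure

### 3.1 An estimating equation that is free of the scores

Fix a small dyadic number $\Delta$. For $\mathbf t=(t_0,\dots,t_q)$ and $\mathbf u=(u_1,\dots,u_m)$, define the cluster density

$$F_{q,m}(\mathbf t,\mathbf u)=\Big\langle\prod_{i=0}^q\lambda(s,t_i)\prod_{l=1}^mP_\Delta\lambda(s,u_l)\Big\rangle. \tag{2}$$

It describes $q+1$ events at one location and $m$ further events in the surrounding $\Delta$-square. Write $f^+(\mathbf t)=\sum_{i=0}^q f(t_i)$. By (1), $e^{-\mu^+}F_{q,m}$ depends on $\mathbf t$ only through $\psi^+(\mathbf t)$, whatever the scores. When $q=p$, there is a direction in which the $p+1$ times can move while $\psi^+$ stays fixed, and the derivative in that direction must vanish.

Let $\Theta_q$ be the set of candidates $(\nu,\phi)$ with $q$ components that satisfy Assumption 1. Define

$$V_\phi g=\det\begin{pmatrix}\partial g/\partial t_0&\cdots&\partial g/\partial t_q\\ \phi'(t_0)&\cdots&\phi'(t_q)\end{pmatrix},\qquad Q(G;\nu,\phi)=\sup_w\Big|\int G\,e^{-\nu^+}\,V_\phi w\;d\mathbf t\,d\mathbf u\Big|. \tag{3}$$

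The supremum is over Lipschitz functions $w(\mathbf t,\mathbf u)$ that vanish when some $t_i\in\{0,1\}$ and have $\|\nabla_{\mathbf t}w\|\le1$. Here and below, $\|\cdot\|$ is the $L^2$ norm. The criterion is a seminorm in $G$, and

$$Q(G;\nu,\phi)\le C\|G\|\quad\text{uniformly over }\Theta_q. \tag{4}$$

The $m$ outer events serve as instruments. They ensure that the criterion cannot vanish at a wrong subspace.

### 3.2 Estimation of the cluster densities

Put $k=q+1+m$. Let $e_{\mathbf j}$, $\mathbf j\in\mathbb N_0^k$, be the orthonormal tensor cosine basis of $L^2(T^k)$, and let $\Pi(\mathbf j)=\prod_i(1+j_i)$. For dyadic $h\le\Delta$, set

$$U_{\mathbf j}(h)=\frac1{|D|\,h^{2q}\Delta^{2m}}\sum e_{\mathbf j}(t_0,\dots,t_q,u_1,\dots,u_m). \tag{5}$$

The sum runs over ordered $k$-tuples of distinct events that lie in one $\Delta$-square, with the first $q+1$ in one $h$-square. The arguments of $e_{\mathbf j}$ are the event times.

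The bias from using $h>0$ is a smooth function of time, so high temporal frequencies can tolerate a larger $h$. Say that $\mathbf j$ has level $l$ if $2^l\le\Pi(\mathbf j)<2^{l+1}$. Given a base scale $\delta$ with $2\delta^{1/4}\le\Delta$, let $h_l$ be the smallest dyadic number that is at least $2^{3l/4}\delta$. Define

$$\hat F_{q,m}=\sum_{l:\,2^l\le\delta^{-\alpha}}\ \sum_{\mathbf j\text{ of level }l}U_{\mathbf j}(h_l)\,e_{\mathbf j}. \tag{6}$$

Every scale used satisfies $h_l\le2\delta^{1/4}\le\Delta$.

### 3.3 Estimation of the principal subspace and its dimension

Take $\delta=\delta_n$. Let $(\hat\mu,\hat\psi)$ minimize $Q(\hat F_{p,p};\nu,\phi)$ over $\Theta_p$ to within $\epsilon_n$, and put $\hat{\mathcal S}=\mathcal S_{\hat\psi}$. The criterion is continuous for the separable $H^1$ topology on $\Theta_p$. A measurable choice can therefore be made from a countable dense subset.

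If only a bound $m\ge p$ is known, take $\delta=|D|^{-1/(2\alpha+2m)}$. Let $\hat p$ be the smallest $q\in\{1,\dots,m\}$ with $\inf_{\Theta_q}Q(\hat F_{q,m};\nu,\phi)\le1/\log n$, or $m$ if there is none.

### 3.4 Estimation of the eigenvalues and eigenfunctions

Let $R(t_1,t_2)$ be the covariance of $\log\lambda(s,t_1)$ and $\log\lambda(s,t_2)$ when $s$ is uniform on $D$. Let $\Sigma^\dagger$ be the covariance matrix of $\xi(s)$ when $s$ has density proportional to $e^{(p+1)\xi_0(s)}$, and put $R^\dagger(t_1,t_2)=\psi(t_1)^{\mathrm T}\Sigma^\dagger\psi(t_2)$. At the population level, this weighting leaves the covariance of $\xi$ unchanged if $\xi_0$ is independent of $\xi$, or if the two are jointly Gaussian.

Let $\mathcal M_n'\subset\mathcal M_n$ be the subclass in which $\psi'$ is $L$-Lipschitz. Let $\mathcal M_n''\subset\mathcal M_n'$ be the subclass in which $\xi_0$ is an affine function of $\xi$, or equivalently $R$ has rank $p$. With $\delta=\delta_n$, choose a member of the relevant class that minimizes

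$$\|\hat F_{p,p}-F_{p,p}\|+\|\hat F_{p,0}-F_{p,0}\|+\|\hat F_{p-1,0}-F_{p-1,0}\| \tag{7}$$

to within $\epsilon_n$, again from a countable dense subset. Its covariance functions are the estimators $\hat R^\dagger$ and $\hat R$.

## 4 Asymptotic properties

Throughout, $n$ is sufficiently large and $\Delta$ is fixed below the constant $\Delta_0$ of Proposition 2 in Appendix B. Constants may depend on $L,\alpha,p,m$ and $\Delta$, but not on $n$.

We begin with identification. For stationary random scores, the product density of order $k$ is $E\prod_{i=1}^k\lambda(s_i,t_i)$. Let $\rho_k(t_1,\dots,t_k)$ be its value at $s_1=\dots=s_k$.

**Theorem 1.** *(a) Consider two stationary models (1) with $p$ components. Suppose each satisfies Assumption 1, $E\exp(|\zeta|^{3/2})<\infty$ and $\mathrm{cov}(\xi)\succ0$. If $\rho_{2p+1}=\tilde\rho_{2p+1}$, then $\mathcal S=\tilde{\mathcal S}$ and $\mu-\tilde\mu\in\mathcal S$.*

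*(b) For every $p$ there are two such models, with bounded scores and analytic components, for which $\mathcal S\cap\tilde{\mathcal S}=\{0\}$ although all product densities of order at most $2p$ agree at all locations and times.*

Thus no method whose limit is determined by the first two product densities is consistent for all score distributions, even when $p=1$. The mean can be identified only modulo $\mathcal S$, because the scores are not centered.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\sup_{\mathcal M_n}E\big\{d(\hat{\mathcal S},\mathcal S)^2+\mathrm{dist}(\hat\mu-\mu,\hat{\mathcal S})^2\big\}\le C\,|D|^{-\alpha/(\alpha+p)}=C\epsilon_n^2 .$$

By Proposition 1, $E\,d(\hat{\mathcal S},\mathcal S)=O(\epsilon_n)$ also for random scores satisfying Assumption 3. The rate balances a bias $\delta^\alpha$ against the number $|D|\delta^{2p}$ of clusters of $p+1$ events within distance $\delta$. The next result shows that no estimator avoids this trade-off.

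**Theorem 3.** *There are constants $c,L_0>0$, depending on $p$ and $\alpha$, such that for $L\ge L_0$,*

$$\inf_{\check{\mathcal S}}\ \sup_{\mathcal M_n''}P\{d(\check{\mathcal S},\mathcal S)\ge c\,\epsilon_n\}\ge1/4,$$

*where the infimum is over all estimators. The same bound holds over stationary Cox processes with analytic components and bounded, finitely dependent scores that satisfy Assumption 3 with constants free of $n$.*

Hence $\epsilon_n$ is the minimax rate over $\mathcal M_n$, and further temporal smoothness does not improve it. For Lipschitz score covariances the rate is $|D|^{-1/(2p+2)}$. The design simulated by Li and Guan (2014) has an intercept and one nonconstant eigenfunction, for which we obtain $|D|^{-1/4}$. Their Theorem 3 assumes Gaussian scores and a covariance of smoothness $r$, and after optimal tuning gives the slower bound $|D|^{-r/(4r+2)}$.

**Corollary 1.** *If $p\le m$, then $\sup_{\mathcal M_n}P(\hat p\ne p)\le C|D|^{-\alpha/(\alpha+m)}\log^2n$.*

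If the scores are constant on known regions, the dependence of the exponent on $p$ disappears. The following case describes $|D|$ independent temporal processes with arbitrary fixed effects.

**Corollary 2.** *On the subclass of $\mathcal M_n$ in which $\zeta$ is constant on each unit lattice square, there is an estimator with $E\,d(\hat{\mathcal S},\mathcal S)^2\le C\{|D|^{-1}(\log|D|)^{2p}\}^{2/3}$.*

Finally, we turn to the decomposition within the subspace.

**Theorem 4.** *For every $\gamma\in(0,1)$,*

$$\sup_{\mathcal M_n'}E\|\hat R^\dagger-R^\dagger\|\le C_\gamma\epsilon_n^{1-\gamma},\qquad \sup_{\mathcal M_n''}E\|\hat R-R\|\le C_\gamma\epsilon_n^{1-\gamma}.$$

*For $L\ge L_0$, both minimax risks are at least $c\,\epsilon_n$.*

The eigenvalues of these kernels inherit the upper bounds. So do the eigenfunctions whose eigenvalues are separated from the others (Hall and Hosseini-Nasab, 2006).

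The results have some limits. The estimators use $L$ and $\alpha$, and we make no claim that the minimizations can be done efficiently. We do not estimate $R$ outside $\mathcal M_n''$. For $p\ge2$ the scores in the proof of Theorem 3 are dependent, so faster rates may be possible if they are assumed independent.

## Appendix A: Assumptions for the theoretical results

### A.1 Notation

Let $H(s)$ be the supremum of $|\zeta|$ over the unit lattice square containing $s$, and let $W=\exp(H^{3/2})$. For every $K$ there is a $C$ such that $e^{KH}\le CW$. Let $\Sigma=\langle\xi\xi^{\mathrm T}\rangle-\langle\xi\rangle\langle\xi\rangle^{\mathrm T}$. For a random field, $\kappa(r)$ is the largest strong mixing coefficient between its restrictions to two unit squares at distance at least $r$.

### A.2 Assumptions

- *Assumption 1.* The functions $\mu$ and $\psi$ are $L$-Lipschitz, $\int\mu=0$, $\int\psi=0$ and $\int\psi\psi^{\mathrm T}=I$.

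- *Assumption 2.* (i) $\langle W\rangle\le L$. (ii) $\Sigma\succeq L^{-1}I$. (iii) $\langle W|\zeta-P_h\zeta|^2\rangle\le Lh^\alpha$ for all dyadic $h\in[\delta_n,1]$.

- *Assumption 3 (used only for random scores).* The field $\zeta$ is measurable and strictly stationary, and is either bounded, or Gaussian with continuous paths. Moreover, $\mathrm{cov}\{\xi(0)\}\succ0$, $E|\zeta(u)-\zeta(0)|^2\le M|u|^\alpha$ for some $M$, and $\sum_{r\ge1}r\kappa(r)<\infty$.

## Appendix B: Proofs

Assumption 1 gives $|\mu|,|\psi|\le L$. Hence $\lambda(s,\cdot)$ and its Lipschitz constant are at most $Ce^{CH(s)}$. We also use the identity

$$\int_{T^p}\det\{\psi'(u_1),\dots,\psi'(u_p)\}^2\,d\mathbf u=p!\,\det\!\int\psi'\psi'^{\mathrm T}\ \ge\ 1. \tag{8}$$

The equality is Andréief's identity, and the inequality follows from Poincaré's inequality for functions with mean zero.

### B.1 Stability of the estimating equation

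Let $\mathcal G$ be the set of laws of $z=(x_0,x^{\mathrm T})^{\mathrm T}$ with $Ee^{|z|^{3/2}}\le L$ and $\mathrm{cov}(x)\succeq L^{-1}I$. It is weakly compact. Continuous functions of exponential growth are uniformly integrable over $\mathcal G$, so their expectations are continuous on it. By Assumption 2, the law of $\zeta(s)$ for uniform $s$ belongs to $\mathcal G$.

Define

$$J(\mathbf t,\mathbf u)=\Big\langle\binom1{\xi(s)}\prod_{i=0}^q\lambda(s,t_i)\prod_{l=1}^mP_\Delta\lambda(s,u_l)\Big\rangle,\qquad\Gamma(\mathbf t)=\int JJ^{\mathrm T}\,d\mathbf u .$$

We allow $\Delta=0$, with $P_0$ the identity. In that case the average may be replaced by expectation under any law in $\mathcal G$.

**Lemma 1.** *Let $m\ge p$. There are $\Delta_0,c>0$, depending only on $L,\alpha,p,q,m$, such that $\Gamma(\mathbf t)\succeq cI$ for all $\mathbf t$, whenever $\Delta=0$ or $\delta_n\le\Delta\le\Delta_0$.*

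*Proof.* First let $\Delta=0$, and write $J_0$ for $J$. The integral $\int(v^{\mathrm T}J_0)^2d\mathbf u$ is continuous in the law in $\mathcal G$, in $(\mu,\psi)\in\Theta_p$ under the supremum norm, in $\mathbf t$, and in the unit vector $v=(v_0,v_1^{\mathrm T})^{\mathrm T}$. These sets are compact, so it suffices to show that the integral is positive.

Suppose it is zero. With $k=q+1+m$, the real analytic function

$$\chi(y)=E\big\{(v_0+v_1^{\mathrm T}x)\,e^{kx_0+x^{\mathrm T}y}\big\}$$

then vanishes at $\psi^+(\mathbf t)+\sum_l\psi(u_l)$ for every $\mathbf u$. Since $m\ge p$, it vanishes on a translate of the image of the Lipschitz map $(u_1,\dots,u_p)\mapsto\sum_{l\le p}\psi(u_l)$. By (8) and the area formula, this image has positive Lebesgue measure. Hence $\chi\equiv0$, and

$$0=v_0\chi(0)+v_1^{\mathrm T}\nabla\chi(0)=E\{(v_0+v_1^{\mathrm T}x)^2e^{kx_0}\}.$$

This contradicts $\mathrm{cov}(x)\succ0$.

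For $\Delta>0$ we have $|\lambda-P_\Delta\lambda|\le Ce^{CH}\{|\zeta-P_\Delta\zeta|+P_\Delta|\zeta-P_\Delta\zeta|\}$. By the Cauchy–Schwarz inequality and Assumption 2(iii), $\sup|J-J_0|\le C\Delta^{\alpha/2}$. The lower bound therefore persists for small $\Delta$. ∎

**Proposition 2.** *Under the conditions of Lemma 1, $Q(F_{p,m};\mu,\psi)=0$. Moreover, for every $q\ge1$ and $(\nu,\phi)\in\Theta_q$,*

$$\mathrm{dist}(\mu-\nu,\mathcal S_\phi)+\sum_{j=1}^p\mathrm{dist}(\psi_j,\mathcal S_\phi)\le C\,Q(F_{q,m};\nu,\phi). \tag{9}$$

*Proof.* The coefficient of $\partial/\partial t_i$ in $V_\phi$ is bounded and does not depend on $t_i$. Therefore $\int gV_\phi w=-\int wV_\phi g$ for Lipschitz $g$ and every test function $w$ in (3).

Put $f=(\mu-\nu,\psi^{\mathrm T})^{\mathrm T}$ and $A(\mathbf t)=V_\phi f^+$, with $V_\phi$ applied to each coordinate. By (1) and the chain rule,

$$V_\phi\big(e^{-\nu^+}F_{q,m}\big)=e^{-\nu^+}J(\mathbf t,\mathbf u)^{\mathrm T}A(\mathbf t)\quad\text{almost everywhere.} \tag{10}$$

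If $(\nu,\phi)=(\mu,\psi)$, each coordinate of $A$ is a determinant with a zero row or two equal rows. This proves the first claim.

For (9), fix a coordinate $f_r$ of $f$. Let $g_0$ be $f_r$ minus its projection on $\mathcal S_\phi$, and let $g_i=\phi_i$ for $1\le i\le q$. Row operations give $A_r(\mathbf t)=\det\{g_a'(t_i)\}_{a,i=0}^q$. Each $g_i$ has mean zero, so $G_i(t)=\int_0^tg_i$ vanishes at $0$ and $1$. Put $w_0(\mathbf t)=\prod_{i=0}^qG_i(t_i)$. Multilinearity and integration by parts give

$$\int w_0A_r\,d\mathbf t=\det\Big\{\int G_i\,g_a'\Big\}=\det\Big\{-\int g_i\,g_a\Big\}=(-1)^{q+1}\|g_0\|^2 .$$

Also $\|w_0\|+\|\nabla w_0\|\le C\|g_0\|$.

Now take $w=e^{\nu^+}w_0\,(\Gamma^{-1}J)_r$. The function $J$ is bounded and Lipschitz with uniform constants, and by Lemma 1 so is $\Gamma^{-1}$. Hence $\|\nabla_{\mathbf t}w\|\le C\|g_0\|$. Integrating (10) against $w$, first in $\mathbf u$, gives $\int w_0A_r\,d\mathbf t$. Consequently $\|g_0\|^2\le C\|g_0\|\,Q(F_{q,m};\nu,\phi)$, which proves (9). ∎

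### B.2 Risk of the cluster density estimator

**Lemma 2.** *For $q,m\ge0$ and $\delta\ge\delta_n$ with $2\delta^{1/4}\le\Delta$,*

$$\sup_{\mathcal M_n}E\|\hat F_{q,m}-F_{q,m}\|^2\le C\big\{\delta^{2\alpha}+|D|^{-1}\delta^{-2\max(q,1)}\big\}.$$

*Proof.* Write $F=F_{q,m}$. Let $F^h$ be (2) with each $\lambda(s,t_i)$ replaced by $P_h\lambda(s,t_i)$. By the multivariate Mecke formula, $U_{\mathbf j}(h)$ is unbiased for the coefficient $F^h_{\mathbf j}$.

*Variance.* The contributions of different $\Delta$-squares to the sum in (5) are independent. The second moment of one contribution is a finite sum of integrals, indexed by the ways in which two tuples can share events. In each integral, the integrand is at most $Ce^{CH}$. The admissible positions of the first tuple have volume $\Delta^2h^{2q}\Delta^{2m}$, and each remaining event ranges over a set of volume at most one. Summing over the squares and using Assumption 2(i) gives

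$$\mathrm{var}\,U_{\mathbf j}(h)\le C|D|^{-1}h^{-2q}. \tag{11}$$

*Bias.* Let $\|G\|_*^2=\sum_{\mathbf j}\Pi(\mathbf j)^2G_{\mathbf j}^2$. This norm is multiplicative on tensor products. In one variable it is at most $C(\|g\|+\|g'\|)$, by Parseval's identity for the sine series of $g'$. It follows that $\|F\|_*\le C$.

Put $\Lambda_z=\exp(x_0+\mu+x^{\mathrm T}\psi)$. The maps $z\mapsto\Lambda_z$ and $z\mapsto\Lambda_z^{\otimes(q+1)}$, and their first two derivatives, are bounded in $\|\cdot\|_*$ by $Ce^{C|z|}$. On an $h$-square, let $\bar z=P_h\zeta$ and $\sigma^2=P_h|\zeta-\bar z|^2$. The linear terms of the Taylor expansions at $\bar z$ average to zero, so

$$\|P_h\Lambda_\zeta-\Lambda_{\bar z}\|_*+\big\|P_h\big(\Lambda_\zeta^{\otimes(q+1)}\big)-\Lambda_{\bar z}^{\otimes(q+1)}\big\|_*\le Ce^{CH}\sigma^2 .$$

By telescoping, $(P_h\Lambda_\zeta)^{\otimes(q+1)}$ and $P_h(\Lambda_\zeta^{\otimes(q+1)})$ differ by at most $Ce^{CH}\sigma^2$. The factors $P_\Delta\lambda$ are constant in $s$ on the $h$-square and have norm at most $Ce^{CH}$. Assumption 2(iii) now yields

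$$\|F^h-F\|_*\le Ch^\alpha. \tag{12}$$

*Summation.* Level $l$ contains at most $C2^l(l+1)^{k-1}$ indices. By (11), the total variance is at most

$$C|D|^{-1}\delta^{-2\max(q,1)}\sum_l2^{l-3l/2}(l+1)^{k-1}.$$

By (12), the squared bias from the retained levels is at most

$$C\sum_l2^{-2l}h_l^{2\alpha}\le C\delta^{2\alpha}\sum_l2^{-2l+3l/2}.$$

Both series converge. The discarded indices have $\Pi(\mathbf j)>\delta^{-\alpha}$, so they contribute at most $\delta^{2\alpha}\|F\|_*^2$. ∎

### B.3 Proofs of Theorems 1 and 2 and the corollaries

*Proof of Theorem 1.* For (a), take $L$ large enough for both models and apply Proposition 2 with $\Delta=0$ and $q=m=p$. Then $F_{p,p}=\rho_{2p+1}$, and $Q(\rho_{2p+1};\tilde\mu,\tilde\psi)=Q(\tilde\rho_{2p+1};\tilde\mu,\tilde\psi)=0$. The claim follows from (9).

For (b), let $\lambda(s,t)=1+a(s)t$, where $a$ takes independent, identically distributed values on the cells of a Poisson–Voronoi tessellation. Let $B$ be binomial with parameters $2p+1$ and $1/2$. In the first model the values have the law of $B/(2p+1)$ given that $B$ is even, and in the second given that $B$ is odd. Each law has $p+1$ atoms. Their first $2p$ moments agree, because differences of order $2p+1$ annihilate polynomials of degree $2p$. A product density of order $k$ involves only moments up to order $k$, so the product densities agree for $k\le2p$.

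Put

$$f_a(t)=\log(1+at)-\int_0^1\log(1+au)\,du .$$

The functions $f_a$, $a>0$, are linearly independent, since their derivatives have distinct poles. Each model therefore has the form (1) with $\mathrm{cov}(\xi)\succ0$, and its subspace is spanned by the differences of the $f_a$ over its atoms. The two sets of atoms are disjoint, so the subspaces meet only in $0$. ∎

*Proof of Theorem 2.* Write $F=F_{p,p}$. By (4), the definition of the estimator, and $Q(F;\mu,\psi)=0$,

$$Q(F;\hat\mu,\hat\psi)\le Q(\hat F;\mu,\psi)+\epsilon_n+C\|\hat F-F\|\le\epsilon_n+2C\|\hat F-F\| .$$

Since $|D|^{-1}\delta_n^{-2p}=\epsilon_n^2$, Lemma 2 gives $E\|\hat F-F\|^2\le C\epsilon_n^2$. Now apply (9) and the identity $d(\hat{\mathcal S},\mathcal S)^2=2\sum_j\mathrm{dist}(\psi_j,\hat{\mathcal S})^2$. ∎

*Proof of Corollary 1.* For $q<p$ we have $\sum_j\mathrm{dist}(\psi_j,\mathcal S_\phi)^2\ge p-q\ge1$. By (9), $\inf_{\Theta_q}Q(F_{q,m};\cdot)\ge c$ for such $q$, while the infimum is zero for $q=p$. By (4), an error requires $\|\hat F_{q,m}-F_{q,m}\|\ge c/\log n$ for some $q\le p$. Lemma 2 and Markov's inequality give the bound. ∎

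*Proof of Corollary 2.* Take $h=\Delta=1$. Then $P_1\lambda=\lambda$, so Proposition 2 applies as for $\Delta=0$, and (5) is unbiased for the coefficients of $F_{p,p}$. Retain the indices with $\Pi(\mathbf j)\le K$. By (11) and $\|F_{p,p}\|_*\le C$, the squared risk is at most $C\{K(\log K)^{2p}/|D|+K^{-2}\}$. Choose $K^3=|D|/(\log|D|)^{2p}$ and repeat the proof of Theorem 2 with tolerance $1/K$. ∎

### B.4 Proof of Proposition 1

The quantities in Assumption 2 are functions of averages, over the $n^2$ unit squares $U$, of the stationary arrays

$$W,\qquad \int_U\xi,\qquad\int_U\xi\xi^{\mathrm T},\qquad h^{-\alpha}\,W\!\int_U|\zeta-P_h\zeta|^2 .$$

We use the standard covariance bounds $4\kappa\|X\|_\infty\|Y\|_\infty$ and $8\kappa^{1/2}\|X\|_4\|Y\|_4$ (Doukhan, 1994, Section 1.2).

In the Gaussian case, $H$ has Gaussian tails by the Dudley and Borell inequalities (Adler and Taylor, 2007), so $W$ has all moments. Also $\zeta-P_h\zeta$ is Gaussian with variance at most $Ch^\alpha$. All the arrays therefore have fourth moments bounded uniformly in $h$. By the Cauchy–Schwarz inequality, each average has variance at most $Cn^{-2}\{1+\sum_{r\le2n}r\kappa(r)^{1/2}\}\le C/n$.

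In the bounded case, the arrays have bounded means and are bounded by $C\epsilon_n^{-1}\le Cn^{1/2}$. Each average again has variance at most $C/n$.

Chebyshev's inequality and a union bound over the $O(\log n)$ scales complete the proof. The constants depend only on those in Assumption 3. ∎

### B.5 Proof of Theorem 3

*Two laws with $p$ equal moments.* Choose a dyadic $h\in[c_1\delta_n/2,c_1\delta_n]$, where $c_1$ is a small constant, and put $\eta=h^\alpha$. Let $a_i=i/(p+1)$ for $0\le i\le p$, and $\tilde a=a_p+\eta$. Lagrange interpolation gives $P(\tilde a)=\sum_{i=0}^p\ell_iP(a_i)$ for all polynomials $P$ of degree at most $p$. Here $\sum_i\ell_i=1$, and $|\ell_i|\le K\eta$ for $i<p$ and some constant $K$. Writing $[a]$ for a unit mass at $a$, define

$$\mathbb G=(1-pK\eta)\sum_{i=0}^p\ell_i[a_i]+K\eta\sum_{i<p}[a_i],\qquad \tilde{\mathbb G}=(1-pK\eta)[\tilde a]+K\eta\sum_{i<p}[a_i].$$

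For large $n$ these are probability measures on $[0,1]$. They put mass $1-O(\eta)$ on $a_p$ and $\tilde a$, respectively. The moment differences $m_j=\int a^j\,d(\mathbb G-\tilde{\mathbb G})$ vanish for $j\le p$, and satisfy $|m_j|\le Cj\eta$ for all $j$.

*Two Cox processes.* Take a unit rate Poisson process in the plane, and keep the points that have no other point within supremum distance $1$. Center an axis-parallel unit square at each kept point. These squares are disjoint. Give them independent uniform labels in $\{1,\dots,p\}$.

Put $a(s)=0$ outside the squares, and $a(s)=a_i$ on squares with label $i<p$. Divide each square with label $p$ into cells of side $h$. Give the cells independent values, drawn from $\mathbb G$ in the first model and from $\tilde{\mathbb G}$ in the second. Finally, set $\lambda(s,t)=1+a(s)t$.

With $f_a$ as in B.3, both models have the form (1) with $\mu=0$, and

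$$\mathcal S=\mathrm{span}(f_{a_1},\dots,f_{a_{p-1}},f_{a_p}),\qquad \tilde{\mathcal S}=\mathrm{span}(f_{a_1},\dots,f_{a_{p-1}},f_{\tilde a}).$$

Gram–Schmidt orthogonalization gives analytic bases whose derivatives are bounded uniformly in $n$. In each model $\xi$ takes $p+1$ affinely independent values, each with probability bounded away from zero. Hence $\mathrm{cov}(\xi)\succeq cI$, and $\xi_0$ is affine in $\xi$. The fields are stationary, bounded and finitely dependent.

For the values at $s$ and $s+u$ to differ, either the segment between them crosses the boundary of a unit square, or the two points lie in different cells with different values. Thus, for $|u|\le1$,

$$P\{a(s+u)\ne a(s)\}\le C|u|+C\eta\min(1,|u|/h)\le C|u|^\alpha .$$

Assumption 3 therefore holds with constants free of $n$.

*Separation.* The $t$-derivative of $\partial f_a/\partial a$ at $a=a_p$ is $(1+a_pt)^{-2}$. It has a double pole, so $\partial f_a/\partial a|_{a_p}\notin\mathcal S$. A Taylor expansion gives $\mathrm{dist}(f_{\tilde a},\mathcal S)\ge c\eta$, and hence $d(\mathcal S,\tilde{\mathcal S})\ge c\eta$.

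*Indistinguishability.* Reveal the squares and their labels, and extend the observation to every square that meets $D$. This can only increase the total variation distance. The two models now differ only on at most $(n+2)^2h^{-2}$ independent cells.

On one cell, the likelihood ratio of the intensity $1+at$ to the unit rate process is

$$\mathcal L_a=e^{-ah^2/2}\prod_i(1+at_i)\ \ge\ e^{-1/2}.$$

Under the unit rate process, $E(\mathcal L_a\mathcal L_b)=\exp(abh^2/3)$. The $\chi^2$ divergence between the two mixtures on a cell is therefore at most

$$e^{1/2}\,E\Big\{\int\mathcal L_a\,d(\mathbb G-\tilde{\mathbb G})\Big\}^2=e^{1/2}\sum_{j>p}\frac{(h^2/3)^j}{j!}\,m_j^2\le C\eta^2h^{2p+2}.$$

Over all cells, the divergence is at most

$$\exp(Cn^2h^{2p+2\alpha})-1\le\exp(Cc_1^{2p+2\alpha})-1 .$$

For small $c_1$ the total variation distance is then at most $1/3$. By Le Cam's two-point argument, every estimator has error at least $c\eta/2$ with probability at least $1/3$ under one of the two models. Since $\eta\asymp\epsilon_n$, this proves the claim for Cox processes.

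By Proposition 1, the realized triple lies in $\mathcal M_n''$ with probability tending to one when $L\ge L_0$. Conditioning on the field gives the claim for $\mathcal M_n''$. ∎

### B.6 Proof of Theorem 4

Let tildes denote the fitted model. Let $\varepsilon$ be the distance, in the norm used in (7), between the true and fitted cluster densities. Lemma 2 gives $E\varepsilon\le C\epsilon_n$. By Jensen's inequality it suffices to bound the covariance errors by $C_\gamma\varepsilon^{1-\gamma}$. Those errors are bounded, so we may assume that $\varepsilon$ is small.

*Step 1: passing to a common basis.* Apply Proposition 2 to the fitted model, with $(\mu,\psi)$ as the candidate. By (4),

$$\tilde\psi=B\psi+r,\qquad\tilde\mu=\mu+v^{\mathrm T}\psi+r_0,$$

where $r$ and $r_0$ are orthogonal to $\psi$ and have norm $O(\varepsilon)$. Also $BB^{\mathrm T}=I+O(\varepsilon^2)$ and $|v|\le C$.

Define a starred model with temporal functions $(\mu,\psi)$ and scores $\xi_0^*=\tilde\xi_0$, $\xi^*=v+B^{\mathrm T}\tilde\xi$. Its log intensity differs from the fitted one by $r_0+\tilde\xi^{\mathrm T}r$. Hence its $F_{p,0}$, $F_{p-1,0}$, $R$ and $R^\dagger$ are within $C\varepsilon$ of the fitted ones.

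Put $M_k(y)=\langle e^{k\xi_0+\xi^{\mathrm T}y}\rangle$, and define $M_k^*$ likewise. Since $F_{k-1,0}=e^{\mu^+}M_k(\psi^+)$, the difference $g=M_k-M_k^*$ satisfies

$$\|g\circ\psi^+\|_{L^2(T^k)}\le C\varepsilon,\qquad k=p,\ p+1.$$

*Step 2: smallness on a ball.* By (8), the Jacobian of $(t_1,\dots,t_p)\mapsto\sum_i\psi(t_i)$ has modulus at least one at some point. Since $\psi'$ is bounded and Lipschitz, the modulus is at least $1/2$ on a cube of side $c$ in $T^p$. The inverse function theorem shows that the image contains a ball of radius $c'$.

For $k=p+1$, fix a value of the extra time variable at which the integral over the others is at most $C\varepsilon^2$. For both values of $k$, a change of variables then gives $\|g\|_{L^2(\mathcal B)}\le C\varepsilon$, where $\mathcal B$ is a ball of radius $c'$ with bounded center.

*Step 3: extrapolation.* This is a standard polynomial argument; compare Demanet and Townsend (2019). By Assumption 2(i), $g$ is entire and is bounded on every complex ball, uniformly over the class. Fix a complex ball $\mathcal B'\supset\mathcal B$ centered at the origin.

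For each $\tau\in(0,1)$, Cauchy's estimates show that the Taylor polynomial $g_j$ of degree $j$ satisfies $\sup_{\mathcal B'}|g-g_j|\le C_\tau\tau^j$. Expanding $g_j$ in Legendre polynomials on a cube inside $\mathcal B$ gives $\sup_{\mathcal B'}|g_j|\le K^{j+1}\|g_j\|_{L^2(\mathcal B)}$, with $K$ free of $j$ and $\tau$. Therefore

$$\sup_{\mathcal B'}|g|\le C_\tau K^j(\varepsilon+\tau^j).$$

Take $j=\lceil\log\varepsilon/\log\tau\rceil$, with $\tau$ so small that $\log K\le\gamma\log(1/\tau)$. The bound becomes $C_\gamma\varepsilon^{1-\gamma}$.

On bounded real sets, $M_k$ and $M_k^*$ are bounded below by Jensen's inequality. By Cauchy's estimates, $\log M_k-\log M_k^*$ and its first two derivatives are $O(\varepsilon^{1-\gamma})$ there.

*Step 4: the covariances.* Since $\Sigma^\dagger=\nabla^2\log M_{p+1}(0)$, the bound for $R^\dagger$ follows.

On $\mathcal M_n''$, write $\xi_0=b_0+b^{\mathrm T}\xi$. Assumption 2 gives $|b|\le C$. The starred model has the same form, with a bounded slope $b^*$. Now $\log M_k(y)=kb_0+\log\langle e^{\xi^{\mathrm T}(y+kb)}\rangle$, so

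$$\nabla\log M_{p+1}(-b)=\nabla\log M_p(0),\qquad\Sigma=\nabla^2\log M_{p+1}\{-(p+1)b\},$$

and the same identities hold for the starred model.

By compactness of $\mathcal G$, the Hessian of $\log M_{p+1}$ is uniformly positive definite on bounded sets. The first identity thus gives $|b-b^*|\le C_\gamma\varepsilon^{1-\gamma}$. Third derivatives are bounded, so the second gives the same bound for $\Sigma-\Sigma^*$. Finally,

$$R(t_1,t_2)=\{b+\psi(t_1)\}^{\mathrm T}\Sigma\,\{b+\psi(t_2)\},$$

which proves the bound for $R$.

*Lower bounds.* The kernel $R^\dagger$, and the kernel obtained by centering $R$ in both arguments, have range $\mathcal S$ and nonzero eigenvalues bounded below. For any two members of the class, $d(\mathcal S,\tilde{\mathcal S})$ is therefore at most $C\|R^\dagger-\tilde R^\dagger\|$ and at most $C\|R-\tilde R\|$. Given an estimator of either kernel, choose an approximately nearest member of the class. Its subspace has error at most a constant multiple of the kernel error, up to an arbitrarily small tolerance. Theorem 3 completes the proof. ∎

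## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society, Series B*, 32, 283–301.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5, 111–150.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80, 1337–1385.

Brix, A. and Diggle, P. J. (2001). Spatiotemporal prediction for log-Gaussian Cox processes. *Journal of the Royal Statistical Society, Series B*, 63, 823–841.

Coeurjolly, J.-F. and Møller, J. (2014). Variational approach for spatial point process intensity estimation. *Bernoulli*, 20, 1097–1125.

Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 297–331.

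Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer.

Gervini, D. (2017). Multiplicative component models for replicated point processes. arXiv:1705.09693.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56, 607–617.

Hall, P. and Hosseini-Nasab, M. (2006). On properties of functional principal components analysis. *Journal of the Royal Statistical Society, Series B*, 68, 109–126.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Li, Y. and Guan, Y. (2014). Functional principal component analysis of spatio-temporal point processes with applications in disease surveillance. *Journal of the American Statistical Association*, 109, 1205–1215.

Ma, Y. and Genton, M. G. (2010). Explicit estimating equations for semiparametric generalized linear latent variable models. *Journal of the Royal Statistical Society, Series B*, 72, 475–495.

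Møller, J., Syversveen, A. R. and Waagepetersen, R. P. (1998). Log Gaussian Cox processes. *Scandinavian Journal of Statistics*, 25, 451–482.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

Picard, F., Rivoirard, V., Roche, A. and Panaretos, V. (2024). PCA for point processes. arXiv:2404.19661.

Qiu, J., Dai, X. and Zhu, Z. (2024). Nonparametric estimation of repeated densities with heterogeneous sample sizes. *Journal of the American Statistical Association*, 119, 176–188.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34, 1265–1269.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2704–2733.

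Wu, S., Müller, H.-G. and Zhang, Z. (2013). Functional data analysis for point processes with rare events. *Statistica Sinica*, 23, 1–23.

Xu, G., Wang, M., Bian, J., Huang, H., Burch, T. R., Andrade, S. C., Zhang, J. and Guan, Y. (2020). Semi-parametric learning of structured temporal point processes. *Journal of Machine Learning Research*, 21(192), 1–39.

Zhang, H. and Li, Y. (2022). Unified principal component analysis for sparse and dense functional data under spatial dependency. *Journal of Business & Economic Statistics*, 40, 1523–1537.
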